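\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\col}{\operatorname{col}}

\title{Sorting with Expert Verifications when the Crowd\\ Leaves Few Rankings Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial model of Vitercik, Zampetakis and Zhang, a crowd compares all pairs of $n$ elements. It is right on pairs more than $\nu$ ranks apart. It contradicts itself on all closer pairs except $k$, on which its answer is arbitrary. Sorting then takes $\Theta(k)$ expert verifications in the worst case, but the known hard inputs leave exponentially many rankings possible. We ask what happens when only $N$ rankings are possible. For $\nu<n/3$, $2\le N\le 2^k$ and large $n$, the optimal expected number of verifications is
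\[
\Theta\left(\min\left\{N-1,\ \frac{\nu\log N}{\log(\nu+1)},\ \sqrt{\frac{k\log N}{\log(2k/\log N)}}\right\}\right).
\]
This is $o(k)$ whenever $\log N=o(k)$, yet it can be exponentially larger than $\log N$.

We also show that experts substitute for computation. When the crowd data determine the ranking uniquely, our algorithm \textsf{StripSort} finds it in polynomial time with $O(k\log\log n/\log n+\log^2 n)$ verifications. No polynomial-time algorithm saves more than a polylogarithmic factor over $k$ on these inputs if 3-SAT with $t$ clauses needs circuits of size $2^{t^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}

Rankings are often assembled from cheap pairwise judgments, which are dependable only when the two items differ noticeably. The close calls can be passed to an expert, whose time is the scarce resource. Vitercik, Zampetakis and Zhang~\cite{VZZ} formalized this situation. In their adversarial model, most close pairs reveal themselves through conflicting answers, while $k$ of them receive a unanimous and possibly wrong answer. Their algorithm \textsf{CandidateSort} recovers the ranking with $O(k)$ expert verifications, and they show that $\Omega(k)$ can be necessary.

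That lower bound hides $\Omega(k)$ independent swaps, so it is a counting argument: each verification supplies one of the missing bits. However, $k$ measures how much the data were tampered with, which need not reflect how much information was lost. Heavily corrupted data may fit only a few rankings, or just one. This leads to our question:
\begin{quote}
\emph{If only $N$ rankings fit the crowd data, how many verifications are needed to find the right one?}
\end{quote}
If the crowd supplied a partial order, the answer would be $\Theta(\log N)$, attainable in polynomial time~\cite{KS,KK}. A conflict, however, says that two elements are \emph{close}, and information of this kind turns out to behave quite differently.

\subsection{Our Contribution}

We answer the question up to a constant factor, and we study how the answer changes when running time is limited.

\subsubsection{Our Model}

We use the adversarial model of~\cite{VZZ} and describe an input by three numbers.
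\begin{description}
\item[Threshold $\nu$.] The crowd is correct on pairs more than $\nu$ ranks apart. We assume $\nu<n/3$.
\item[Corruptions $k$.] This is the number of closer pairs on which the crowd shows no conflict.
\item[Consistent orders $N$.] This is the number of rankings that could have produced the data.
\end{description}

\subsubsection{Our Results}

Logarithms are binary. For $\nu\ge1$, $k\ge2$ and $2\le N\le2^k$, let
\[
Q(\nu,k,N)=\min\left\{N-1,\ \frac{\nu\log N}{\log(\nu+1)},\ \sqrt{\frac{k\log N}{\log(2k/\log N)}}\right\}.
\]
\begin{enumerate}
\item \textbf{Upper bound.} An algorithm that never errs sorts with $O(Q)$ expected verifications (Theorem~\ref{thm:upper}). At $N=2^k$ this is the $O(k)$ bound of~\cite{VZZ}.
\item \textbf{Lower bound.} For every such $\nu,k,N$ and all large $n$, some input requires $\Omega(Q)$ verifications (Theorem~\ref{thm:lower}). For example, there are inputs with $N=\Theta(\sqrt k)$ on which the rankings must essentially be excluded one by one.
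\item \textbf{Polynomial time.} In polynomial time we attain the third term of $Q$ up to an additive $O(k\log\log n/\log n+\log^2n)$ (Corollary~\ref{cor:poly}). Some such term is needed even when $N=1$. If 3-SAT with $t$ clauses requires circuits of size $2^{t^{\Omega(1)}}$, then polynomial-time algorithms need $k/(\log n)^{O(1)}$ verifications. If it requires size $2^{t^{1-o(1)}}$, the optimum is $k/(\log n)^{1+o(1)}$ (Corollary~\ref{cor:hard}).
\end{enumerate}

These results share one picture. Write the ranks in rows of length $\nu$. Conflicts then constrain vertical neighbors, and distinctness of ranks constrains horizontal neighbors. The number $k$ bounds the area of the uncertain part of this grid. The algorithm pays the expert to cut the grid into narrow strips, and the lower bounds draw circuits on it.

\subsection{Related Work}

Sorting with a just noticeable difference and no expert is studied in~\cite{AFHN,Ach}. The closest work is~\cite{VZZ}, from which we take the model and the use of degrees to confine ranks. Degree orderings are also a standard tool for semicomplete digraphs~\cite{Pil}. Bai and Coester~\cite{BC} bound the number of exact comparisons in terms of the errors of a cheap comparator. These bounds do not improve when few rankings are consistent.

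Fredman~\cite{Fre} identifies a member of any family of $N$ orders with $\log N+2n$ comparisons, and Kahn and Saks~\cite{KS} obtain $O(\log N)$ for the linear extensions of a poset. Fredman's bound is no better than $O(k)$ when $k\le n$. Ours does not depend on $n$, and it shows that the Kahn--Saks bound fails in this model.

Several of our tools are borrowed. These include shifting~\cite{HM,Bak}, dynamic programming for bandwidth~\cite{Sax}, and the arrangement of positions by residue used in exact bandwidth algorithms~\cite{Fei,CP}. The logarithmic saving from majority and greedy queries goes back to Moshkov and Heged\H{u}s~\cite{Heg}. Our gadgets resemble grid tiling with inequalities, which is used to prove that shifting is optimal for approximation schemes~\cite{Mar,MS,CKO}. Our use of solved instances as advice follows work on bounded queries~\cite{ABG}.

We do not assume the Exponential Time Hypothesis. Tan~\cite{Tan} reports that it has been refuted, and solves bandwidth in time $2^{o(n)}$. The explicit exponents given there are $n^{1-o(1)}$, which is compatible with both circuit assumptions above. Only Corollary~\ref{cor:hard} uses an unproved assumption.

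\section{Model}

Let $V$ be a set of $n$ elements. An \emph{order} is a bijection $\pi:V\to[n]$, and $\pi(x)$ is the \emph{rank} of $x$. The input is a digraph $G$ on $V$, in which an edge $(x,y)$ is a claim that $x$ is larger than $y$. Each pair carries either one edge, called \emph{simple}, or a \emph{two-cycle}. A \emph{verification} compares two elements in the true order.

Following~\cite{VZZ}, call $G$ \emph{$(\nu_+,\nu_-)$-ambiguous} if its simple edges are correct and the element of rank $i$ has exactly $\min\{i-1,\nu_+\}$ two-cycles with smaller elements and $\min\{n-i,\nu_-\}$ with larger ones. The adversary takes such a graph and replaces $k$ two-cycles by simple edges of either direction, called \emph{ambiguous simple edges}. There is in fact only one possible starting graph.

\begin{lemma}
In a $(\nu_+,\nu_-)$-ambiguous graph with $\nu_+,\nu_-<n$, we have $\nu_+=\nu_-=:\nu$, and the two-cycles are exactly the pairs at most $\nu$ ranks apart.
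\end{lemma}
\begin{proof}
Counting two-cycles from either end gives $\sum_{i<n}\min\{i,\nu_+\}=\sum_{i<n}\min\{i,\nu_-\}$, so $\nu_+=\nu_-$. Suppose the claim holds among the ranks below $j$. Each rank $i<j-\nu$ already has its $\nu$ larger partners. Hence the $\min\{j-1,\nu\}$ smaller partners of $j$ are the ranks immediately below it.
\end{proof}

\begin{definition}
An order $\pi$ is \emph{consistent} with $G$ if $\pi(y)\le\pi(x)+\nu$ for every edge $(x,y)$.
\end{definition}

The consistent orders are exactly those from which the adversary can produce $G$. They all give the same $k$, which can be read off from the number of two-cycles. Algorithms receive $G$ and $\nu$, and throughout $1\le\nu<n/3$. The just noticeable difference model with values $1,\dots,n$ and integer threshold $\delta$ produces inputs of this form with $\nu=\delta$.

Let $d_{in}(x)$ and $d_{out}(x)$ count the simple edges entering and leaving $x$. Define
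\[
\lo(x)=n-\nu-d_{in}(x),\qquad \hi(x)=d_{out}(x)+\nu+1,
\]
\[
L_p=\{x:\lo(x)\le p\},\quad H_p=\{x:\hi(x)\le p\},\quad u_p=|L_p|-p,\quad v_p=p-|H_p|.
\]

\begin{lemma}\label{lem:deg}
Every consistent order $\pi$ satisfies $\lo(x)\le\pi(x)\le\hi(x)\le\lo(x)+2\nu$. Moreover, $\sum_{1\le p<n-\nu}u_p\le k$ and $\sum_{\nu<p<n}v_p\le k$.
\end{lemma}
\begin{proof}
Let $k_{in}(x)$ and $k_{out}(x)$ count the ambiguous simple edges entering and leaving $x$, with respect to $\pi$. Each sums to $k$ over all $x$, and
\begin{equation}\label{eq:deg}
\lo(x)=\min\{\pi(x),n-\nu\}-k_{in}(x),\qquad
\hi(x)=\max\{\pi(x),\nu+1\}+k_{out}(x).
\end{equation}
With $d_{in}(x)+d_{out}(x)\le n-1$, this gives the first claim. An element $x$ is counted by $u_p$ when $\lo(x)\le p<\pi(x)$, which holds for at most $k_{in}(x)$ values $p<n-\nu$. The bound for $v_p$ is symmetric.
\end{proof}

We will also use the following consequence of~\eqref{eq:deg}.
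\begin{itemize}
\item[$(*)$] Suppose that the lowest $\nu+1$ and the highest $\nu+1$ elements of a consistent order meet no ambiguous simple edge. Then every element that meets no such edge has the same rank in all consistent orders.
\end{itemize}
Indeed, $\lo=\hi$ for such elements with ranks in $[\nu+1,n-\nu]$. The element of rank $p\le\nu+1$ is confined to $[p,\nu+1]$, so it is fixed by downward induction on $p$. The top is symmetric.

\section{Results}

Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:lb} proves the matching lower bound, and Section~\ref{sec:time} treats bounded running time. We write
\[
f(z)=z/\log(z+1),
\]
which is increasing for $z>0$. Put $h=\log N$ and
\[
\gamma=\sqrt{(k/h)\log(2k/h)},\qquad \beta=\min\{N-1,\nu,\gamma\}.
\]
Since $\log(\gamma+1)=\Theta(\log(2k/h))$, we have
\begin{equation}\label{eq:Q}
hf(\gamma)=\Theta(k/\gamma)\qquad\text{and}\qquad Q(\nu,k,N)=\Theta(hf(\beta)).
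\end{equation}

\subsection{\textsf{StripSort} Algorithm}\label{sec:alg}

The algorithm has an integer parameter $b\ge2$. Its first phase reduces the input to the following one-dimensional structure.

\begin{definition}
A \emph{chain} consists of a partition of $V$ into groups $V_1,\dots,V_m$ of size at most $5b$, and for each $x$ an interval $I_x\subseteq[n]$ of at most $3b$ ranks containing its true rank. Whenever $x\in V_i$ and $y\in V_j$ with $|i-j|\ge2$, we require that $I_x$ and $I_y$ be disjoint, and that every choice of ranks from them satisfy the consistency inequalities between $x$ and $y$. Groups with other indices are empty.
\end{definition}

In the second phase, a \emph{candidate} is a consistent order that places each $x$ in $I_x$ and agrees with the answers received in that phase. The true order is always a candidate. Let $\varepsilon=1/(3\sqrt b)$. A pair is \emph{balanced} if each of its two outcomes occurs in at least an $\varepsilon$ fraction of the candidates.

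\begin{algorithm}[h]
\caption{\textsf{StripSort}}
\begin{algorithmic}
\Require $G$, $\nu$, $b$
\State Build a chain \Comment{Lemma~\ref{lem:chain}}
\While{at least two candidates remain}
  \If{some pair is balanced}
    \State Verify that pair
  \Else
    \State Let $\pi^*$ order each pair as the majority of candidates do
    \State Find $j$ such that less than an $\varepsilon$ fraction of candidates equal $\pi^*$ on $V_j\cup V_{j+1}$
    \State List $V_{j-1}\cup\dots\cup V_{j+2}$ in the order $\pi^*$ and verify all consecutive pairs
  \EndIf
\EndWhile
\State \Return the remaining candidate
\end{algorithmic}
\end{algorithm}

\paragraph{Building the chain.} Let $S_p$ be the set of the $p$ smallest elements in the true order. Suppose $\nu>b$. Let $g=\lceil\nu/b\rceil$ and choose $s\in[\nu]$ uniformly at random. An integer is a \emph{cut} if it is congruent modulo $\nu$ to one of $s,s+b,\dots,s+(g-1)b$. Consecutive cuts differ by at most $b$, and each integer is a cut with probability $g/\nu\le2/b$. We determine $S_p$ at every cut $p\in[n-1]$.

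Consider first a cut with $\nu<p<n-\nu$. We have $H_p\subseteq S_p\subseteq L_p$, so linear-time selection~\cite{BFPRT} in $L_p\setminus H_p$ finds $S_p$ with $O(u_p+v_p)$ verifications. By Lemma~\ref{lem:deg}, these cuts cost $O(k/b)$ in expectation.

Near the two ends, degrees confine an element from one side only, and a separate argument is needed. We give it in Appendix~\ref{app:ends}. It comes in two versions, which differ in the rule for choosing the next comparison.

\begin{lemma}\label{lem:ends}
Suppose $G$ has at most $N$ consistent orders. With the \emph{fast rule}, the sets $S_p$ at the remaining cuts are found in polynomial time with $O(k/b+\log N+b^2)$ expected verifications. With the \emph{greedy rule}, they are found with $O(k/b+f(b)\log N+b)$ expected verifications.
\end{lemma}

\begin{lemma}\label{lem:chain}
If $\nu\le b$, a chain can be computed in polynomial time from $G$ alone. If $\nu>b$, one can be computed in polynomial time from the sets $S_p$ at the cuts.
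\end{lemma}
\begin{proof}
The inequalities between $x$ and $y$ hold automatically if all ranks in $I_x$ are within $\nu$ of all ranks in $I_y$. They also hold if all these distances exceed $\nu$, since the edge is then simple and correct.

If $\nu\le b$, take $I_x=[\lo(x),\hi(x)]\cap[n]$ and group the elements by $\lfloor\lo(x)/(3\nu)\rfloor$. By Lemma~\ref{lem:deg}, each interval has at most $2\nu+1$ ranks, and the true ranks in a group take at most $5\nu$ values. Intervals from nonadjacent groups are more than $\nu$ apart.

If $\nu>b$, call $(p,p']$ a \emph{block} when $p<p'$ are consecutive cuts. We know the elements of each block that meets $[n]$. They form a group, and their common interval is the block intersected with $[n]$. List the blocks by the residue of $p$ modulo $\nu$, and in increasing order within each residue. Each residue is one strip of the grid.

Let $(p,p']$ and $(q,q']$, with $p<q$, be nonadjacent in this list. Then $q\ne p+\nu$. As $(p+\nu,p'+\nu]$ is itself a block, either $q'\le p+\nu$ or $q\ge p'+\nu$. These are the two automatic cases above.
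\end{proof}

\paragraph{Searching the chain.} The candidates are exactly the maps $x\mapsto\pi(x)\in I_x$ that satisfy distinctness, consistency and the received answers for pairs in equal or adjacent groups. For all other pairs these conditions follow from the intervals. This has two consequences.

First, each group has at most $(3b)^{5b}$ rank assignments. Dynamic programming along the chain therefore computes every count used by the algorithm in time $b^{O(b)}n^{O(1)}$.

Second, two candidates that are equal on $V_j$ can be \emph{spliced at $j$}: using the first on the groups up to $j$ and the second on the later groups gives another candidate.

\begin{lemma}\label{lem:progress}
If at least two candidates remain and no pair is balanced, then $\pi^*$ is an order and the index $j$ sought by the algorithm exists.
\end{lemma}
\begin{proof}
Each majority outcome holds in more than $2/3$ of the candidates. Any three of them hold together in some candidate, so the majority relation is transitive.

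Suppose $\pi^*$ is not a candidate. Then it violates an interval condition or a pair condition inside some $V_j\cup V_{j+1}$, and no candidate equals it there.

Suppose $\pi^*$ is a candidate. For each other candidate, consider the last group on which it differs from $\pi^*$. Choose a candidate $\rho$ for which the index $j$ of this group is smallest. Let $\tau$ be any candidate equal to $\pi^*$ on $V_j\cup V_{j+1}$. Splicing $\tau$ with $\pi^*$ at $j$ gives a candidate that can differ from $\pi^*$ only before $j$, so it is $\pi^*$. Thus $\tau=\pi^*$ on all groups up to $j+1$.

Now splice $\rho$ with $\tau$ at $j+1$. By what we just showed, distinct choices of $\tau$ give distinct candidates. All of these equal $\rho$ on the groups up to $j+1$. Take $x\in V_j$ with $\rho(x)\ne\pi^*(x)$. Some $y$ is ordered differently relative to $x$ in $\rho$ and $\pi^*$. Since $I_y$ must meet $I_x$, we have $y\in V_{j-1}\cup V_j\cup V_{j+1}$. Hence all the spliced candidates give $\{x,y\}$ its minority outcome. The possible $\tau$ therefore make up less than an $\varepsilon$ fraction of the candidates.
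\end{proof}

\begin{theorem}[Guarantee of \textsf{StripSort}]\label{thm:alg}
Suppose $G$ has at most $k$ ambiguous simple edges and at most $N\ge1$ consistent orders. \textsf{StripSort} always returns the true order, and its expected number of verifications is
\begin{enumerate}
\item[(a)] $O(f(b)\log N)$ if $\nu\le b$;
\item[(b)] $O(k/b+f(b)\log N+b^2)$ with the fast rule;
\item[(c)] $O(k/b+f(b)\log N+b)$ with the greedy rule.
\end{enumerate}
In cases (a) and (b) it runs in time $b^{O(b)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Verifying a balanced pair multiplies the number of candidates by at most $1-\varepsilon$. This happens $O(\sqrt b\log N)=O(f(b)\log N)$ times.

Any other iteration uses at most $20b$ verifications. If some answer contradicts $\pi^*$, less than an $\varepsilon$ fraction of the candidates survive. Otherwise, every survivor orders $V_{j-1}\cup\dots\cup V_{j+2}$ as $\pi^*$ does. All other comparisons involving $V_j\cup V_{j+1}$ are fixed by the intervals, so every survivor equals $\pi^*$ on $V_j\cup V_{j+1}$. Again less than an $\varepsilon$ fraction survive. There are thus at most $\log N/\log(1/\varepsilon)$ such iterations, and they cost $O(f(b)\log N)$ in total.

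Adding the cost of the first phase gives the three bounds. Each iteration settles a new pair, so there are at most $n^2$ iterations, and the time bound follows.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge2$ and $2\le N\le2^k$. There is an algorithm that never errs and uses $O(Q(\nu,k,N))$ expected verifications on every graph with at most $k$ ambiguous simple edges and at most $N$ consistent orders.
\end{theorem}
\begin{proof}
We use~\eqref{eq:Q}. If $\beta=N-1$, repeatedly verify a pair on which two surviving orders disagree. If $\beta=\nu$, apply Theorem~\ref{thm:alg}(a) with $b=\nu+1$. If $\beta=\gamma$, apply Theorem~\ref{thm:alg}(c) with $b=\lceil\gamma\rceil+1$. In the last case the additive $b$ is absorbed, because $\gamma\le N-1$ gives $\gamma=f(\gamma)\log(\gamma+1)\le hf(\gamma)$.
\end{proof}

\begin{corollary}\label{cor:poly}
Given $N$ as in Theorem~\ref{thm:upper}, a polynomial-time algorithm sorts with
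\[
O\left(\sqrt{\frac{k\log N}{\log(2k/\log N)}}+\frac{k\log\log n}{\log n}+\log^2n\right)
\]
expected verifications. For $N=1$ the bound holds without its first term.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:alg}(b) with $b=1+\lceil\min\{\gamma,\log n/\log\log n\}\rceil$, taking $\gamma=\infty$ if $N=1$.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

We describe our hard inputs as drawings on a grid with $R$ rows and $W$ columns.

\begin{definition}
A \emph{layout} consists of registers and wires.
\begin{itemize}
\item A \emph{register} of size $d\in\{2,\dots,7\}$ occupies a rectangle of width $2d-1$ whose first and last rows are even. Its \emph{own columns} are the first, third, and so on, and the other $d-1$ columns are its \emph{gaps}. It has $d$ \emph{tokens}, and a \emph{state} is a bijection from its tokens to its own columns. The rectangles of different registers are disjoint. A register of size two is a \emph{bit}, with states $0$ and $1$.
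\item A \emph{wire} lies in an odd row. It runs from the gap of a bit $X$, its \emph{source}, to a gap of another register $Y$, both present in that row. For each state of $X$ it may name one token of $Y$. It demands that, when $X$ is in that state, the token lie beyond this gap of $Y$ as seen from $X$. Wires may pass over registers, but wires in the same row span disjoint intervals.
\end{itemize}
A \emph{solution} is a choice of states that meets all demands.
\end{definition}

One wire between bits $X$ and $Y$ can impose any implication ``$X=s\Rightarrow Y=s'$''. By naming a token for both states, it can impose $X=Y$. The next lemma, proved in Appendix~\ref{app:layout}, turns layouts into crowd data.

\begin{lemma}\label{lem:layout}
Given a layout that has a solution, $\nu\ge4W$ and $n\ge(R+6)\nu$, one can construct in time $n^{O(1)}$ an input graph on $n$ elements with $O(RW)$ ambiguous simple edges and the following properties.
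\begin{enumerate}
\item Consistent orders correspond bijectively to solutions, by maps computable in polynomial time in both directions.
\item The rank of each element is fixed or is a function of the state of a single register.
\item The outcome of each comparison is either fixed by the construction or determined by the states of at most two registers present in a common row.
\end{enumerate}
\end{lemma}

\begin{prop}\label{prop:or}
There is a constant $C_0$ such that, for integers $b,M\ge1$, $\nu\ge C_0b$ and $n\ge C_0Mb\nu$, some input has at most $C_0Mb^2$ ambiguous simple edges and exactly $(b+1)^M$ consistent orders, and forces every algorithm that never errs to make $Mb/2$ verifications on one of these orders.
\end{prop}
\begin{proof}
Place bits $X_1,\dots,X_b$ from left to right, leaving room for one more bit after each. They persist through $b$ stages of $O(1)$ rows. In stage $i$, put fresh bits $Y_1,\dots,Y_b$ in the free places and use three rows of wires. The first imposes $Y_j=Y_{j+1}$ for odd $j<b$, and the second does so for even $j<b$. The third imposes
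\[
Y_i=X_i,\qquad\text{and}\qquad Y_j=1\Rightarrow X_j=0\quad\text{for all }j\ne i.
\]
The solutions correspond to the $b+1$ assignments with at most one $X_i$ equal to $1$. Every register is a copy of one $X_i$. Stack $M$ such layouts vertically and apply Lemma~\ref{lem:layout}, with $W=O(b)$ and $R=O(Mb)$.

Let the true order be the one in which all $Mb$ of the bits $X_i$ are zero. Each comparison depends on at most two of these bits. After fewer than $Mb/2$ verifications, some bit has not been involved. Setting only that bit to $1$ gives a different consistent order with the same answers, so the algorithm cannot stop.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C$ such that the following holds for all $\nu\ge1$, $k\ge2$, $2\le N\le2^k$ and $n\ge C\nu k$. There are an input with at most $k$ ambiguous simple edges and at most $N$ consistent orders, and a true order, on which every algorithm that never errs makes $\Omega(Q(\nu,k,N))$ verifications.
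\end{theorem}
\begin{proof}
Let $C_1\ge C_0$ be a large constant, and suppose first that $\beta\ge C_1$. Set $b=\lfloor\beta/C_1\rfloor$ and $M=\lfloor h/\log(b+1)\rfloor$. Then $M\ge1$, $(b+1)^M\le N$ and $\nu\ge C_0b$. By~\eqref{eq:Q},
\[
Mb^2\le hbf(b)\le h\gamma f(\gamma)/C_1=O(k)/C_1,
\]
so $C_0Mb^2\le k$ when $C_1$ is large. Proposition~\ref{prop:or} gives the lower bound $Mb/2\ge hf(b)/4=\Omega(hf(\beta))=\Omega(Q)$.

If $\beta<C_1$, then $Q=O(h)$, and we use independent swaps as in~\cite{VZZ}. Let $M=\lfloor\min\{h,k/2\}\rfloor\ge h/4$. Start from the uncorrupted graph on $z_1<\dots<z_n$. For $i=10\nu,20\nu,\dots,10M\nu$, replace two of its two-cycles by the simple edges $(z_i,z_{i-\nu})$ and $(z_{i+1+\nu},z_{i+1})$.

All untouched elements are fixed, by $(*)$. Equation~\eqref{eq:deg} then fixes $z_{i-\nu}$ and $z_{i+1+\nu}$, whose only other possible ranks are occupied. Each pair $z_i,z_{i+1}$ may be swapped independently. So there are exactly $2^M$ consistent orders, and each of the $M$ pairs must be verified.
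\end{proof}

\subsection{Bounded Running Time}\label{sec:time}

Call an input \emph{determined} if it has exactly one consistent order. With unlimited time, such an input needs no verifications. Let $\mathcal U_t$ be the set of uniquely satisfiable 3-CNF formulas with at most $t$ variables and at most $t$ clauses, where a clause may repeat a literal. Let $2^{\sigma(t)}$ be the least size of a circuit that finds the satisfying assignment of every formula in $\mathcal U_t$.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula with at most $t$ variables and $t$ clauses, one can construct in polynomial time a layout with $R,W=O(t)$ whose solutions correspond bijectively to its satisfying assignments.
\end{lemma}
\begin{proof}
Keep one bit for each variable throughout the layout. We handle the clauses one at a time, each in $O(1)$ rows, using $O(1)$ extra columns and at most one wire per row.

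For a clause, create a register $Y$ whose seven tokens are the nonzero vectors in $\{0,1\}^3$. For each token $y$ and gap $a$, create a bit $Z_{y,a}$ to the right of $Y$ and a bit $Z'_{y,a}$ to its left, and make them equal. Add wires demanding that $y$ be left of $a$ if $Z_{y,a}=0$, and right of $a$ if $Z'_{y,a}=1$. Then $Z_{y,a}$ indicates whether $y$ is right of $a$. These bits determine the state of $Y$ and are determined by it.

One of these bits indicates that $y$ is in the last column. By implications from that bit, require the three literals to take the values $y$, and the other tokens to be in lexicographic order. Exactly one token is last. So an assignment to the variables extends to the new registers if and only if it satisfies the clause, and the extension is unique.
\end{proof}

\begin{theorem}[Verifications versus time]\label{thm:time}
There are constants $c,C>0$ with the following property. Let $k\le n\le T$. Suppose that a randomized algorithm runs in time $T$ and, on every determined input with $n$ elements and at most $k$ ambiguous simple edges, is correct with probability at least $2/3$ and makes at most $\mu$ expected verifications. Then, for every integer $1\le t\le c\sqrt k$,
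\[
\mu\ge\frac{ck}{t^2}\bigl(\sigma(t)-C\log T\bigr).
\]
\end{theorem}
\begin{proof}
Stack the layouts of $M$ formulas from $\mathcal U_t$, padded to a common size, and apply Lemma~\ref{lem:layout} with $\nu=4W$. Both the number of ambiguous simple edges and the required number of elements are $O(Mt^2)$. For small $c$, we can therefore take $M\ge1$ with $M=\Theta(k/t^2)$. The resulting input is determined. Each comparison either has an outcome fixed by the construction or depends on the solution of just one formula. In the second case we say that it \emph{concerns} that formula.

A \emph{context} consists of an index $i\in[M]$, formulas in the other $M-1$ places together with their solutions, and the algorithm's random bits. It \emph{covers} a formula $F$ if, with $F$ in place $i$, the algorithm is correct and makes at most $4\mu/M$ verifications concerning place $i$.

Fix a nonempty set $\mathcal U\subseteq\mathcal U_t$. Draw all $M$ formulas independently and uniformly from $\mathcal U$, and draw $i$ and the random bits uniformly. The expected number of verifications concerning place $i$ is at most $\mu/M$. By Markov's inequality, the context covers the $i$th formula with probability at least $2/3-1/4>1/3$. That formula is independent of the context, so some context covers a third of $\mathcal U$. Repeating this on the uncovered formulas yields $O(\log|\mathcal U_t|+1)=T^{O(1)}$ contexts that cover $\mathcal U_t$.

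Build these contexts into a circuit. On input $F$, it tries each context and each string of $\lfloor4\mu/M\rfloor$ answers to the verifications concerning place $i$. It simulates the algorithm for $T$ steps, answering the other verifications from the construction and the stored solutions. It then tests whether the output encodes a satisfying assignment of $F$. Some trial succeeds, and the circuit has size $2^{4\mu/M}T^{O(1)}$. Hence $\sigma(t)\le4\mu/M+O(\log T)$.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $0<\eta\le1$, and suppose that deciding 3-SAT with $t$ clauses requires circuits of size $2^{t^{\eta-o(1)}}$ for all large $t$. For $n^{\Omega(1)}\le k\le n$, every polynomial-time algorithm needs $k/(\log n)^{2/\eta-1+o(1)}$ expected verifications on some determined input with at most $k$ ambiguous simple edges.
\end{corollary}
\begin{proof}
The Valiant--Vazirani reduction~\cite{VV}, with hash functions of quasilinear circuit size~\cite{NRS}, maps a 3-CNF with $t$ clauses to a random 3-CNF of size $t^{1+o(1)}$. It preserves unsatisfiability, and it makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/t)$. Repeating it polynomially often and fixing the random bits gives circuits for 3-SAT of size $2^{\sigma(t^{1+o(1)})}t^{O(1)}$. Thus $\sigma(t)\ge t^{\eta-o(1)}$. Apply Theorem~\ref{thm:time} with a value $t=(\log n)^{1/\eta+o(1)}$ for which $\sigma(t)\ge2C\log T$.
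\end{proof}

For $\eta=1$, this matches Corollary~\ref{cor:poly} up to a factor $(\log n)^{o(1)}$.

\section{Conclusion}

When the crowd leaves few rankings possible, far fewer than $k$ verifications suffice. In the main range of parameters, the right number is the geometric mean of $k$ and $\log N$, up to a logarithmic correction that we determined. Subject to the hardness of 3-SAT, efficient algorithms can realize only a polylogarithmic part of this saving. Our results do not cover $\nu\ge n/3$, and we leave open whether a deterministic algorithm attains the bound of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}
\bibitem{Ach} J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A. T. Suresh. Maximum selection and sorting with adversarial comparators. \emph{JMLR}, 2018.
\bibitem{AFHN} M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. \emph{ACM Trans. Algorithms}, 2015.
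\bibitem{ABG} A. Amir, R. Beigel and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. \emph{Inform. Comput.}, 2003.
\bibitem{BC} X. Bai and C. Coester. Sorting with predictions. \emph{NeurIPS}, 2023.
\bibitem{Bak} B. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 1994.
\bibitem{BFPRT} M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. \emph{JCSS}, 1973.
\bibitem{CKO} M. C\'aceres, S. Kisfaludi-Bak and S. Odak. Shifting is optimal under Gap-ETH: a lower bound framework for geometric approximation schemes. arXiv:2607.06069.
\bibitem{CP} M. Cygan and M. Pilipczuk. Exact and approximate bandwidth. \emph{Theoret. Comput. Sci.}, 2010.
\bibitem{Fei} U. Feige. Coping with the NP-hardness of the graph bandwidth problem. \emph{SWAT}, 2000.
\bibitem{Fre} M. Fredman. How good is the information theory bound in sorting? \emph{Theoret. Comput. Sci.}, 1976.
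\bibitem{Heg} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{HM} D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 1985.
\bibitem{KK} J. Kahn and J. H. Kim. Entropy and sorting. \emph{JCSS}, 1995.
\bibitem{KS} J. Kahn and M. Saks. Balancing poset extensions. \emph{Order}, 1984.
\bibitem{Mar} D. Marx. On the optimality of planar and geometric approximation schemes. \emph{FOCS}, 2007.
\bibitem{MS} D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality. \emph{SoCG}, 2014.
\bibitem{NRS} A. Naik, K. Regan and D. Sivakumar. On quasilinear-time complexity theory. \emph{Theoret. Comput. Sci.}, 1995.
\bibitem{Pil} M. Pilipczuk. Computing cutwidth and pathwidth of semi-complete digraphs via degree orderings. arXiv:1210.5363.
\bibitem{Sax} J. Saxe. Dynamic-programming algorithms for recognizing small-bandwidth graphs in polynomial time. \emph{SIAM J. Algebraic Discrete Methods}, 1980.
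\bibitem{Tan} J. Tan. Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.
\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem{VZZ} E. Vitercik, M. Zampetakis and D. Zhang. Sorting from crowdsourced comparisons using expert verifications. arXiv:2310.14113.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ends}}\label{app:ends}

We treat the cuts $q_1<\dots<q_g$ in $[1,\nu]$. The cuts in $[n-\nu,n-1]$ are handled by reversing the order and all edges. Since $n>3\nu$, the sets $S_{q_j+\nu}$ are already known.

\paragraph{Loose positions.} For $1\le p\le\nu$, let
\[
B_p=\{x\in S_{p+\nu}:\text{there is no edge from $x$ to }V\setminus S_{p+\nu}\}.
\]
These sets increase with $p$, and consistency gives $S_p\subseteq B_p$. Each $x\in B_p$ has $d_{in}(x)\ge n-p-\nu$, so $B_p\subseteq L_p$. Call $p$ \emph{loose} if $B_p$ contains an element whose true rank is in $(p,\nu+1]$. This notion does not depend on the random shift.

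We claim that at most $\log N$ positions are loose. Rearrange $S_{\nu+1}$ in any way that gives each rank $p\le\nu$ to an element of $B_p$. The result is consistent. To see this, consider an edge $(x,y)$. If the new rank of $x$ is $p\le\nu$, then $y$ lies in the unchanged set $S_{p+\nu}$. Otherwise the rank of $x$ has not decreased, and the rank of $y$ is unchanged or at most $\nu+1$. The number of such rearrangements is
\[
\prod_{p=1}^{\nu}\bigl(|B_p\cap S_{\nu+1}|-p+1\bigr).
\]
Every factor is at least $1$, and the factors at loose positions are at least $2$. This proves the claim.

\paragraph{The procedure.} The sets $A_j=B_{q_j}\cap S_{q_1+\nu}$ are known to the algorithm. Put $a_j=|A_j|-q_j$, with the conventions $q_0=a_0=a_{g+1}=0$ and $A_0=\emptyset$. Since $0\le a_j\le u_{q_j}$, we have $\mathbb E\sum_ja_j\le2k/b$.

We find $S_{q_1},\dots,S_{q_g}$ in turn. At step $j$, the known set $D_j=A_j\setminus S_{q_{j-1}}$ consists of the at most $b$ elements of $S_{q_j}\setminus S_{q_{j-1}}$ and $a_j$ larger elements.
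\begin{enumerate}
\item If $j<g$ and $A_{j+1}\ne A_j$, take $a_{j+1}+1$ elements of $A_{j+1}\setminus A_j$, or all of them if there are fewer, and find their minimum $y$. Compare $y$ with the elements of $D_j$ one at a time, stopping as soon as $a_j$ of them have been found to exceed $y$. As $y\notin S_{q_j}$, deleting these $a_j$ elements from $A_j$ gives $S_{q_j}$.
\item If this does not apply, or finds too few elements, obtain $S_{q_j}$ by selection in $D_j$.
\end{enumerate}
Step $j$ always costs $O(b+a_j+a_{j+1})$. Call it \emph{regular} if $j<g$ and neither $q_j$ nor $q_{j+1}$ is loose. The expected number of other steps is at most $1+4(\log N)/b$, so their expected total cost is $O(b+\log N+k/b)$.

Call an element a \emph{jumper} if its true rank is in $(\nu+1,q_1+\nu]$. There are fewer than $b$ jumpers. At a regular step, $A_j\setminus S_{q_j}$ consists of jumpers. Also, $A_{j+1}\setminus A_j$ consists of the nonempty set $S_{q_{j+1}}\setminus S_{q_j}$ and at most $a_{j+1}$ jumpers. Thus $y$ has rank at most $\nu$, all $a_j$ jumpers in $D_j$ exceed it, and selection is not needed. The cost of the step is $O(a_j+a_{j+1})$ plus the number of \emph{misses}, meaning tested elements of $D_j$ that are smaller than $y$. A step has at most $b$ misses. It remains to bound their total over the regular steps.

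\paragraph{The fast rule.} Test the $a_{j-1}$ elements of $D_j\cap A_{j-1}$ first. A regular step then has at most $a_{j-1}$ misses, unless $A_j\setminus A_{j-1}$ contains a jumper. This exception occurs for fewer than $b$ indices. The total is at most $\sum_ja_j+b^2$.

\paragraph{The greedy rule.} Maintain the set of consistent orders that agree with all answers so far. Always test the untested element of $D_j$ that exceeds $y$ in the largest number of these orders. Divide the tests of a regular step into runs, each ending at an element that exceeds $y$.

Consider a run of $\ell\le b+1$ tests after which $K$ orders survive. Its last element exceeds $y$ in all $K$ of them, and it was available throughout the run. By the greedy choice, each of the $\ell-1$ misses eliminated at least $K$ orders. The run therefore divides the number of surviving orders by at least $\ell$. Since $\ell-1\le f(b)\log\ell$, all runs together contain at most $f(b)\log N$ misses. \qed

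\subsection{Proof of Lemma~\ref{lem:layout}}\label{app:layout}

\paragraph{Elements.} Identify the cell in row $j$ and column $c$ with the rank $(j+2)\nu+2c$. These ranks lie in $(3\nu,n-3\nu]$. A \emph{slot} is a cell in an own column of a register, or an end of a wire. We create $n$ elements, each with an interval $I_x$ of ranks.
\begin{itemize}
\item Each token has a copy in every row of its register. Its interval runs between the first and last cells of the register in that row.
\item Each wire has two elements $w_0,w_1$. Their interval runs between the ends of the wire.
\item Each rank $p$ that is not a slot has a \emph{pin} $z_p$, with interval $\{p\}$.
\end{itemize}
Let $\Delta_x=\max I_x-\min I_x$. Then $\Delta_x<2W\le\nu/2$.

\paragraph{Links.} A \emph{link} joins an element $x$ in some row to an element $y$ in the next row, and stands for the inequality $\col(y)\le\col(x)$ between their columns. Link consecutive copies of each token.

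Consider a wire in row $j$, from $X$ to $Y$. Suppose $X$ is left of $Y$, and let $a<a'$ be the columns of its ends. Let $x_s$ be the token of $X$ that is on the left in state $s$. Using the copies in row $j+1$, add links for
\begin{equation}\label{eq:source}
\col(x_s)\le\col(w_s)\qquad(s=0,1).
\end{equation}
If the wire names a token $y$ for state $s$, use the copy of $y$ in row $j-1$ to add a link for
\begin{equation}\label{eq:target}
\col(w_{1-s})\le\col(y).
\end{equation}
Suppose the registers have fixed states and $w_0,w_1$ occupy the two ends. If $X$ is in state $s$, then~\eqref{eq:source} holds exactly when $w_s$ is at $a$ and $w_{1-s}$ is at $a'$. In that state,~\eqref{eq:target} is the demand of the wire. In the other state it reads $a\le\col(y)$, which always holds. If $X$ is right of $Y$, use the mirror image, exchanging the roles of rows $j-1$ and $j+1$.

\paragraph{Edges.} Put a two-cycle between $x$ and $y$ if they are linked, or if every rank in $I_x$ is within $\nu$ of every rank in $I_y$. In all other cases the intervals are disjoint, and we put a simple edge from the higher one to the lower one.

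A solution places each element in its interval and satisfies all links. Linked elements then differ in rank by $\nu+2(\col(y)-\col(x))\in(0,\nu]$. Hence each solution gives a consistent order, and distinct solutions give distinct orders.

\paragraph{Every consistent order arises in this way.} In the order given by a solution, the lowest $2\nu$ and the highest $2\nu$ elements are pins that meet no ambiguous simple edge. By $(*)$, they have their nominal ranks in any consistent order $\rho$.

Call $z_p$ an \emph{anchor} if $p$ is not congruent modulo $\nu$ to any of $2,4,\dots,2W$. The anchors in one residue class form a path of two-cycles whose first and last members are fixed. Each step raises the rank by at most $\nu$, and the total rise is $\nu$ times the number of steps. So all anchors are fixed.

Let $x$ be any remaining element, with $I_x=[p,p']$. It has two-cycles with the anchors $z_{p-1+\nu}$ and $z_{p'+1-\nu}$, so $p-1\le\rho(x)\le p'+1$. The ranks $p-1$ and $p'+1$ belong to anchors, so $\rho(x)\in I_x$. It follows that all pins are fixed, that the other elements fill the slots of their own rows, and that all link inequalities hold.

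The first and last rows of a register contain no wires, so in these rows its tokens fill its own columns. The column of each token is nonincreasing from row to row, and the sum of the columns is the same in the first and last rows. Hence each token keeps its column, and the register has a well-defined state. The remaining slots are the ends of wires. Wires in a row are disjoint, so the two elements of each wire occupy its ends. By~\eqref{eq:source} and~\eqref{eq:target}, the states form a solution, and $\rho$ is its order.

This proves properties 1 and 2. For property 3, two elements with disjoint intervals have a fixed outcome, and two elements with intersecting intervals lie within the ranks of a single row.

\paragraph{Ambiguous simple edges.} Fix a consistent order $\rho$, and let $\{x,y\}$ be an ambiguous simple edge with $\Delta_x\ge\Delta_y$. It is not a two-cycle, so some ranks in $I_x$ and $I_y$ are more than $\nu$ apart. Hence
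\[
\nu-2\Delta_x<|\rho(x)-\rho(y)|\le\nu.
\]
For a given $x$, at most $4\Delta_x$ elements $y$ satisfy this. In each row, the registers are disjoint and have bounded size, and the wires are disjoint. So the $\Delta_x$ sum to $O(W)$ per row, and there are $O(RW)$ ambiguous simple edges. \qed

\end{document}
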